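# Harmless Drift Costs Memory in Generalized Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much memory a generalized linear bandit algorithm needs in order to ignore drift that never changes the best action. The best action depends only on the direction of the parameter, but the usual path length $P_T$ also counts changes of its norm. Let $A_T$ be the path length of the direction alone. For a learner that keeps $M$ bits between rounds, we show that the minimax dynamic regret is

$$\sqrt T+A_T^{1/3}T^{2/3}+\min\big\{(P_T/M)^{1/3}T^{2/3},\;T/\sqrt M\big\}$$

up to a factor $T^{o(1)}$. This holds when $M$ is any positive power of $T$, the action sets have size $T^{o(1)}$, and the dimension lies between about $\log^2T$ and $T^{o(1)}$. Drift of the norm is therefore statistically free, but with polylogarithmic memory it costs as much as drift of the direction. If only the norm varies, and only by one percent, then $\sqrt T$ regret requires $T^{1-o(1)}$ bits. The same is true of logistic bandits in which only the intercept drifts, in contrast to linear bandits. The lower bounds use no computational assumption.

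## 1 Introduction

In a nonstationary generalized linear bandit (GLB), the learner picks $x_t$ from a changing set $\mathcal X_t\subset\mathbb R^d$ and receives a reward with mean $\mu(x_t^\top\theta_t^\star)$. Regret bounds are usually stated in terms of the path length $P_T=\sum_t\|\theta_{t+1}^\star-\theta_t^\star\|_2$. Most algorithms store their past observations. Lee and Oh (2026) showed that discounted online mirror descent, which stores one vector and one matrix, already achieves regret of order $P_T^{1/4}T^{3/4}$.

Because $\mu$ is increasing, the ranking of the actions depends only on $u_t=\theta_t^\star/\|\theta_t^\star\|_2$. Users may become more or less responsive while their preferences stay the same. Then $P_T$ can be linear in $T$, although one fixed policy is optimal in every round. This suggests measuring drift by the *angular* path length $A_T=\sum_t\|u_{t+1}-u_t\|_2$, and it raises a question:

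> *Can an algorithm with small memory ignore the drift that does not change the best action?*

We show that it cannot, and we determine the trade-off (Table 1). In effect, $M$ bits of memory divide the harmless part of the path length by $M$.

**Table 1.** Dynamic regret in drifting environments. We omit an additive $\sqrt T$, factors $T^{o(1)}$, and the dependence on the dimension, the number of actions and the link.

| Paper | Link | Regret | Memory |
|---|---|---|---|
| Wang et al. (2023) | GLM | $P_T^{1/4}T^{3/4}$ | grows with $t$ |
| Lee and Oh (2026) | GLM | $P_T^{1/4}T^{3/4}$ | $O(d^2)$ numbers |
| Hu et al. (2026) | linear | $P_T^{1/3}T^{2/3}$ | unrestricted |
| **Theorem 1** (upper bound) and **Theorem 2** (lower bound) | GLM | $A_T^{1/3}T^{2/3}+\min\{(P_T/M)^{1/3}T^{2/3},T/\sqrt M\}$ | $M$ bits |

**Technical difficulties.** The first difficulty is that the memory lower bound must far exceed the size of the problem. The optimal policy and each observation can be described with polylogarithmically many bits, yet we must rule out learners with almost $T$ bits. We use the changes of norm to hide the direction from all low-degree statistics. We then show that a learner with limited memory cannot exploit high-degree ones.

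The second difficulty is the path-length budget. It forces the hard instance to hold the norm fixed for long blocks, and a whole block reveals more than its mean. We therefore hide the direction from the joint law of the rewards in a block.

The third difficulty concerns the upper bound. Each block must be compressed into a short record whose errors average out over many blocks. Confidence bounds do not suffice for this, because the bias of a record must be much smaller than its noise.

**Contributions.**

- We give an $M$-bit algorithm with the regret in Table 1 (Theorem 1). In its dependence on $T$ and the drift, it improves on $P_T^{1/3}T^{2/3}$ whenever the direction moves less than the parameter and memory is available.
- We prove a matching lower bound for every $M$-bit algorithm, with two actions per round (Theorem 2).
- We show that the regret is $T^{1\pm o(1)}/\sqrt M$ when only the norm varies, or when only the intercept of a logistic model varies (Corollary 3).

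## 2 Related Works

**Nonstationary parametric bandits.** The lower bound $P_T^{1/3}T^{2/3}$ is due to Besbes et al. (2014) and Cheung et al. (2019). It is attained by Wei and Luo (2021) for fixed action sets, and by Hu et al. (2026) for linear bandits with changing action sets. These bounds treat all movements of the parameter alike.

**Harmless changes.** In multi-armed bandits, changes that preserve the best arm cost nothing (Suk and Kpotufe, 2022). With a linear link, an arbitrarily drifting intercept can be removed by centering the actions (Greenewald et al., 2017). This gives $\widetilde O(d\sqrt T)$ regret with one stored matrix and one vector (Krishnamurthy et al., 2018). For a general link, such drift is an incidental parameter in the sense of Neyman and Scott (1948). With unlimited memory it can be handled by running EXP4 (Auer et al., 2002) over a net of directions, which is the starting point of our algorithm.

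**Learning with limited memory.** Memory lower bounds are known for parity learning (Raz, 2016), correlation detection (Dagan and Shamir, 2018) and prediction with experts (Srinivas et al., 2022; Peng and Rubinstein, 2023). For noisy parities with bias $\delta$, Garg et al. (2021) prove a memory bound proportional to $1/\delta$. A tight result here needs $1/\delta^2$.

We obtain it from the principle that bounded independence plus noise fools small-space tests (Haramaty et al., 2018). Specifically, we combine the decomposition of Forbes and Kelley (2018) with hypercontractivity. Hiding a direction by matching moments is due to Diakonikolas et al. (2017). Cancelling a Gaussian tail by duality follows the statistical-query bounds for Massart noise of Diakonikolas et al. (2022).

## 3 Preliminaries

**Notations.** We write $\|x\|_V=(x^\top Vx)^{1/2}$ and $\Theta=\{\theta:\|\theta\|_2\le S\}$. Logarithms are natural unless a base is shown.

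### 3.1 Nonstationary Generalized Linear Bandit with Limited Memory

**Assumption 1 (Instances).** The action sets and parameters are fixed before play. Each $\mathcal X_t$ consists of at most $K$ vectors in the unit ball, and $\theta_t^\star\in\Theta\setminus\{0\}$.

**Assumption 2 (Link and rewards).** The link $\mu:[-S,S]\to(0,1)$ is infinitely differentiable, with $0<c_\mu\le\mu'\le k_\mu$. The reward $r_t$ is Bernoulli with mean $\mu_t(x_t)$, where $\mu_t(x):=\mu(x^\top\theta_t^\star)$.

The logistic and linear links are the main examples. Our upper bounds cover any reward in $[0,1]$, since the learner can replace it by a coin with that mean.

An **$M$-bit learner** has a state in $\{0,1\}^M$, where $M\ge1$. In round $t$ it sees $t$, its state and $\mathcal X_t$. It chooses $x_t$, sees $r_t$, and writes a new state. It may randomize, and its computation within a round is unrestricted. The algorithm of Lee and Oh (2026), run with words of $O(\log T)$ bits, has $M=O(d^2\log T)$.

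Let $\mu_t^\star=\max_{x\in\mathcal X_t}\mu_t(x)$ and $g_t(x)=\mu_t^\star-\mu_t(x)$. For $0\le A\le P\le T$, define

$$\mathcal R(A,P,M)=\inf_{M\text{-bit learners}}\ \sup_{A_T\le A,\ P_T\le P}\ \mathbb E\sum_{t=1}^Tg_t(x_t),$$

$$\Phi(A,P,M)=\sqrt T+A^{1/3}T^{2/3}+\min\big\{(P/M)^{1/3}T^{2/3},\,T/\sqrt M\big\}.$$

## 4 Algorithm and Main Results

The algorithm divides time into *epochs* of $N$ *blocks*, each of $m$ rounds. It estimates mean rewards within a block (Subsection 4.1) and keeps a short record of the block until the epoch ends (Subsection 4.2). The regret bounds follow in Subsections 4.3 and 4.4.

### 4.1 Estimation within a Block

Fix $\eta\in(0,1)$, and put $h=T^{-\eta/3}$ and $j=\lceil3/\eta\rceil$. The following objects are reset at the start of each block.

**Pilot.** We store a set of pilot samples. Let $W=I+\sum x_sx_s^\top$, and let $\bar\theta$ minimize $\sum(r_s-\mu(x_s^\top\theta))^2$ over $\Theta$, with both sums over the pilot set. An action is *piloted* if $\|x\|_{W^{-1}}\le h$.

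**Local features.** For a piloted action $x$, let $\sum_{i=0}^ja_iz^i$ be the Taylor polynomial of $\mu$ of degree $j$ at $x^\top\bar\theta$. Define $\phi_t(x)=(a_ix^{\otimes i})_{i=0}^j$, rounded to a grid with error at most $1/T$ in norm. Its dimension is $D\le(j+1)d^j$. The mean reward is almost exactly linear in these features.

**Two layered regressions.** We keep two copies of a layered estimator, in the style of Auer (2002). Each copy has levels $\ell=0,\dots,\lceil\log_2T\rceil$. A level stores $V_\ell=T^{-2}I+\sum\phi_s\phi_s^\top$ and $b_\ell=\sum\phi_sr_s$ over its own samples. It *covers* $x$ if $\|\phi_t(x)\|_{V_\ell^{-1}}\le2^{-\ell}$.

An action is *known* if it is piloted and each copy has a level that covers it. In that case copy $c\in\{1,2\}$ uses its highest covering level $\ell_c$, and we set

$$\hat\mu_t^{(c)}(x)=\phi_t(x)^\top V_{\ell_c}^{-1}b_{\ell_c},\qquad w_t(x)=\max_c2^{-\ell_c}.$$

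For an unknown action we set $\hat\mu_t^{(c)}(x)=w_t(x)=1$.

**Routing.** If $x_t$ is not piloted, its sample joins the pilot set. If it is piloted but unknown, the sample goes to a copy in which no level covers it. If it is known, a fair coin chooses the copy. That copy adds the sample to every level that does not cover it.

### 4.2 Action Selection

Let $\mathcal U$ be a $1/T$-net of the unit sphere with $\log|\mathcal U|\le d\log(3T)$. Each $u\in\mathcal U$ recommends $x_t^u\in\arg\max_{x\in\mathcal X_t}x^\top u$, with a fixed rule for ties.

Put $\rho=\sqrt{m/N}$, and let $\beta\ge1$ be as in Lemma A.1. We call the blocks *short* if $\rho\le1/12$ and *long* otherwise.

**Algorithm 1 (Exponential weights over directions).** Erase all records when an epoch starts. In each block:

1. Set $p(u)\propto\exp(-\sum X(u))$, summing over the stored records $X$. Draw a round $\tau$ uniformly from the block.
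2. In round $t$, let $p_t(x)=p\{u:x_t^u=x\}$. Play $x_t\sim\pi_t$ and route the sample. For short blocks $\pi_t=p_t$. For long blocks,
$$\pi_t(x)\propto p_t(x)\exp\big(\rho\hat\mu_t^{(1)}(x)+(\beta^2+12)\rho^2w_t(x)^2\big).$$
3. Store the record $X=X_1+X_2$ for a short block, or $X=X_1$ for a long block, where
$$X_1(u)=-\rho\hat\mu_\tau^{(2)}(x_\tau^u),\qquad X_2(u)=\frac\rho m\sum_{t:\,x_t\text{ unknown}}\frac{\mathbf 1\{x_t^u=x_t\}(1-r_t)}{p_t(x_t)}.$$

**Why two copies?** Within a block, the rewards sent to the second copy never influence an action. Its estimates are therefore almost unbiased, even though the actions are chosen adaptively.

### 4.3 Dynamic Regret Upper Bound

**Theorem 1.** *For every $\eta\in(0,1)$ there is $C=C(\eta,\mu,S)$ such that the following holds. Let $T\ge3$ and $\Lambda=C(Kd\log T)^CT^\eta$. If $M\ge\Lambda$, then Algorithm 1 with suitable $m$ and $N$ uses at most $M$ bits and shows that*

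$$\mathcal R(A,P,M)\le\Lambda\,\Phi(A,P,M).$$

**Discussion of Theorem 1.** The direction must be nearly constant over an epoch, but the norm only has to be nearly constant over a block. An epoch holds about $M$ blocks, which explains the term $P/M$. The algorithm needs to know $A$ and $P$, and its running time is exponential in $d$. The proof is in Appendix A.

### 4.4 Dynamic Regret Lower Bound

**Theorem 2.** *For every $\eta>0$ there is $T_0=T_0(\eta,\mu,S)$ such that, for all $T\ge T_0$, $d\ge\log^2T+3$, $K\ge2$ and $M\ge1$,*

$$\mathcal R(A,P,M)\ge T^{-\eta}\,\Phi(A,P,M).$$

**Discussion of Theorem 2.** With polylogarithmic memory, the regret is at least $P^{1/3}T^{2/3-o(1)}$ even when $A=0$. Such a learner pays the full nonstationary rate on instances whose optimal policy never changes.

For example, let $A=0$ and $P=\sqrt T$. The regret exponent is at least $5/6$ with polylogarithmic memory. It equals $2/3$ when $M=\sqrt T$ and $1/2$ when $M=T$. The proof is in Appendix B.

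**Corollary 3.** *Fix $\eta>0$ and consider either of the following classes, with no bound on $P_T$.*

*(a) The direction is constant and $\|\theta_t^\star\|_2\in[(1-\sigma_0)S,S]$, for a fixed $\sigma_0\in(0,1)$.*

*(b) All actions share their first coordinate, and only the first coordinate of $\theta_t^\star$ changes. On $[-S/2,S/2]$ the link is neither affine nor of the form $a+be^{cz}$.*

*For large $T$, $d\ge\log^2T+3$, $K\ge2$ and $1\le M\le T$, the minimax regret of $M$-bit learners is at least $T^{1-\eta}/\sqrt M$ and at most $\widetilde O(KdT/\sqrt M)$.*

**Discussion of Corollary 3.** On these classes, no algorithm combines memory $\mathrm{poly}(d,\log T)$ with regret $\mathrm{poly}(d)\,T^{1-c}$ for any $c>0$. Part (b) includes the logistic link. Hence the constant-memory method for a drifting intercept in linear bandits has no logistic counterpart. The proof is in Appendix C.

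## 5 Conclusion

Which drift a bandit algorithm must pay for depends on its memory. With unlimited memory it pays only for changes of direction, and with polylogarithmic memory it pays for the whole path length. We determined the exponents between these extremes.

Our bounds are asymptotic and do not settle the dependence on $d$ and $K$. The instances behind the term $(P/M)^{1/3}T^{2/3}$ have small norms, so this term may change if the norm is bounded away from zero. We also leave open whether the upper bound can be attained in polynomial time.

# Appendix

## A Proof of Theorem 1

In this appendix, $a\lesssim b$ means $a\le C(Kd\log T)^Cb$ for some $C=C(\eta,\mu,S)$.

The learner rounds each coordinate of each action toward zero, to a multiple of $1/(dT^2)$. This changes every mean by $O(T^{-2})$. By coupling the rewards, it changes the expected regret by $O(1)$. We may thus assume that the actions lie on this grid. We pad the last epoch with rounds whose only action is $0$, keeping the parameter fixed.

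### A.1 Main Proof of Theorem 1

Fix a block and condition on everything before it. Let $\theta$ be its first parameter, and put $\delta=1/T+\max_t\|\theta_t^\star-\theta\|_2$, with the maximum over the block. Let $\mathcal G$ be generated by the learner's coins in the block, including $\tau$, and by all rewards in the block that are not sent to the second copy.

**Lemma A.1 (Block estimates).** *There are a number $1\le\beta\lesssim1$, independent of the instance, and a $\mathcal G$-measurable $\zeta\ge0$ with $\mathbb E\zeta\lesssim\delta$, such that the following hold for all rounds $t$ of the block and all $x\in\mathcal X_t$.*

1. *$|\hat\mu_t^{(1)}(x)-\mu_t(x)|\le\beta w_t(x)+\zeta$.*
2. *If $x$ is known, then $\hat\mu_t^{(2)}(x)-\mu_t(x)=e+\varepsilon$. Here $e$ is $\mathcal G$-measurable with $|e|\le\zeta$, and $\mathbb E[\exp(s\varepsilon)\mid\mathcal G]\le\exp(s^2w_t(x)^2/8)$ for all real $s$.*
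3. *Unknown actions are played $\lesssim h^{-2}$ times, and $\mathbb E\sum_tw_t(x_t)^2\lesssim h^{-2}$.*

**Lemma A.2 (Progress in one block).** *For $u^\circ\in\mathcal U$, let $\Pi=-\log\mathbb E_{u\sim p}e^{-X(u)}-X(u^\circ)$. There is a number $C_1\lesssim h^{-2}$ such that, with sums over the block,*

$$\tfrac12\,\mathbb E\sum_tg_t(x_t)\le\frac m\rho\,\mathbb E\Pi+\sum_tg_t(x_t^{u^\circ})+4m\,\mathbb E\zeta+C_1\rho .$$

**Regret.** Let $n=mN$. In each epoch, take $u^\circ$ to be the net point closest to the epoch's first direction. If $x_t^\star$ is optimal in round $t$, then

$$g_t(x_t^{u^\circ})\le k_\mu\|\theta_t^\star\|_2\,(x_t^\star-x_t^{u^\circ})^\top(u_t-u^\circ)\le2k_\mu S\|u_t-u^\circ\|_2 .$$

The quantity $\Pi$ is the increase of $\log p(u^\circ)$ over the block. Its sum over an epoch is therefore at most $d\log(3T)$. Also $m/\rho=N\rho=\sqrt n$, and $\delta=1/T$ when $m=1$. For $n\le2T$, summing Lemma A.2 over all blocks gives

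$$\mathbb E\sum_{t=1}^Tg_t(x_t)\lesssim h^{-2}\Big(\frac T{\sqrt n}+nA+mP\,\mathbf 1\{m>1\}\Big).\tag{A.1}$$

**Memory.** The pilot set and the regressions take $\lesssim h^{-2}$ bits. The function $X_1$ is specified by $\mathcal X_\tau$ and $K$ rational numbers of $\lesssim1$ bits each. The function $X_2$ is specified by the triples $(\mathcal X_t,x_t,r_t)$ with $x_t$ unknown, since $p_t$ can be recomputed from the earlier records. By Lemma A.1(3), a record takes $\lesssim h^{-2}$ bits. So any $N\le N_0$ fits in memory, for some integer $N_0\ge1$ with $M\lesssim h^{-2}N_0$.

**Tuning.** Take an integer $n_0\in[1,T]$. If $n_0\le N_0$, use $m=1$ and $N=n_0$. Otherwise use $m=\lceil n_0/N_0\rceil$ and $N=N_0$. In both cases $n_0\le n\le2n_0$, and the bracket in (A.1) is at most

$$T/\sqrt{n_0}+2n_0A+2n_0(P/N_0)\mathbf 1\{n_0>N_0\}.$$

Choose the better of

$$n_0=\big\lceil\min\{T,(T/(A+P/N_0))^{2/3}\}\big\rceil\quad\text{and}\quad n_0=\big\lceil\min\{T,N_0,(T/A)^{2/3}\}\big\rceil .$$

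The bracket is then $O(\Phi(A,P,N_0))\lesssim h^{-1}\Phi(A,P,M)$. Since $h^{-3}=T^\eta$, the theorem follows. ∎

### A.2 Proofs of Lemmas for Theorem 1

#### A.2.1 Proof of Lemma A.1

*Sample counts.* Each pilot sample multiplies $\det W$ by at least $1+h^2$, so there are $\lesssim h^{-2}$ of them. Each insertion at level $\ell$ multiplies $\det V_\ell$ by at least $1+4^{-\ell}$, so that level holds $O(4^\ell D\log T)$ samples. Every play of an unknown action enters the pilot set or a level $0$. This proves the first half of (3).

A known sample sent to copy $c$ enters level $\ell_c+1$, unless $\ell_c$ is the top level. Hence the sum of $4^{-\ell_c}$ over these samples is $\lesssim1$. The routing coin is fair and $w_t^2\le4^{-\ell_1}+4^{-\ell_2}$. This proves the second half.

*Pilot accuracy.* For $\theta'\in\Theta$ put $f_s=\mu(x_s^\top\theta')-\mu(x_s^\top\theta)$. Apply Hoeffding's lemma, Ville's inequality and a union bound over a $1/T$-net of $\Theta$. With probability at least $1-1/T$, at all times and for all $\theta'$,

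$$\sum f_s\,(r_s-\mu_s(x_s))\le\tfrac18\sum f_s^2+O(d\log T),$$

with sums over the pilot set. For $\theta'=\bar\theta$, optimality of least squares gives

$$\sum f_s^2\le2\sum f_s\,(r_s-\mu_s(x_s))+2k_\mu\delta\sum|f_s|.$$

It follows that $\sum f_s^2\lesssim1+\delta^2/h^2$. Since $\mu'\ge c_\mu$, the same bound holds for $\|\bar\theta-\theta\|_W^2$. Every piloted action therefore satisfies $|x^\top(\bar\theta-\theta)|\lesssim h+\delta$.

*Approximation error.* Let $\vartheta=(\theta^{\otimes i})_{i=0}^j$. For a piloted action, Taylor's theorem gives

$$|\phi_t(x)^\top\vartheta-\mu_t(x)|=O\big(|x^\top(\bar\theta-\theta)|^{j+1}+\delta\big).$$

This is always $O(1)$. On the event above it is $\lesssim\delta$, because $h^{j+1}\le1/T\le\delta\le2S+1$.

*Bias.* An estimate from level $\ell$ equals $\sum_s\lambda_sr_s$, where $\lambda_s=\phi_t(x)^\top V_\ell^{-1}\phi_s$. We have $\|\lambda\|_2\le2^{-\ell}$, so the sample count gives $\|\lambda\|_1\lesssim1$. Moreover,

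$$\Big|\sum_s\lambda_s\phi_s^\top\vartheta-\phi_t(x)^\top\vartheta\Big|=T^{-2}|\phi_t(x)^\top V_\ell^{-1}\vartheta|\le\|\vartheta\|_2/T .$$

Thus the bias $|\sum_s\lambda_s\mu_s(x_s)-\mu_t(x)|$ is always $\lesssim1$, and it is $\lesssim\delta$ on the event above.

*Noise.* The noise of an estimate is $\sum_s\lambda_s(r_s-\mu_s(x_s))$. For the first copy it is always at most $\|\lambda\|_1$ in absolute value. By the self-normalized inequality (Abbasi-Yadkori et al., 2011, Theorem 1), with probability at least $1-1/T$,

$$\Big\|\sum\phi_s(r_s-\mu_s(x_s))\Big\|_{V_\ell^{-1}}\le\beta:=C\sqrt{D\log T}$$

at all times and levels. On this event the noise is at most $\beta w_t(x)$.

For the second copy, the actions, features, routing and widths are all $\mathcal G$-measurable. Given $\mathcal G$, its rewards are independent Bernoulli variables with means $\mu_s(x_s)$. Hoeffding's lemma gives the bound in (2).

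Let $\zeta$ be the smallest nonnegative number for which (1) and the bias bound in (2) hold throughout the block. It is $\mathcal G$-measurable and always $\lesssim1$. Outside an event of probability $2/T$ it is $\lesssim\delta$. Hence $\mathbb E\zeta\lesssim\delta$. ∎

#### A.2.2 Proof of Lemma A.2

Adding a constant to $X$ does not change $\Pi$, so we take $X_1(u)=\rho(\mu_\tau^\star-\hat\mu_\tau^{(2)}(x_\tau^u))$. Put

$$o_t(x)=(1-\mu_t(x))\mathbf 1\{x\text{ unknown}\},$$

so that $0\le o_t\le w_t^2$. Below, $g$, $o$ and $w$ refer to round $\tau$. For $s>0$, Jensen's inequality and Lemma A.1(2) give

$$\mathbb E\big[\log\mathbb E_pe^{-sX_1}\mid\mathcal G\big]\le s\rho\zeta+\log\mathbb E_{p_\tau}\exp\big(-s\rho g+s\rho o+s^2\rho^2w^2/8\big).\tag{A.2}$$

Also, $\mathbb EX_1(u)\le\rho\,\mathbb E[(g-o)(x_\tau^u)+\zeta]$. In short blocks, importance weighting gives $\mathbb EX_2(u)=\rho\,\mathbb E\,o(x_\tau^u)$. For both kinds of block, therefore,

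$$\mathbb EX(u^\circ)\le\frac\rho m\sum_tg_t(x_t^{u^\circ})+\rho\,\mathbb E\zeta .\tag{A.3}$$

*Short blocks.* By Cauchy–Schwarz,

$$\log\mathbb E_pe^{-X}\le\tfrac12\log\mathbb E_pe^{-2X_1}+\tfrac12\log\mathbb E_pe^{-2X_2}.$$

Use (A.2) with $s=2$. Its exponent $y$ satisfies $y\le1$ and $y^2\le12\rho^2g+13\rho^2w^2$. Since $e^y\le1+y+y^2$ and $\rho\le1/12$, the first term has conditional expectation at most

$$\rho\zeta+\mathbb E_{p_\tau}\big[-\tfrac\rho2g+\rho o+7\rho^2w^2\big].$$

Since $X_2\ge0$, the second term is at most $\mathbb E_p[-X_2+X_2^2]$. In expectation, $-X_2$ cancels $\rho o$.

To bound $X_2^2$, split the sum defining $X_2$ into a martingale and its compensator $\sum_to_t(x_t^u)$. Using $\mathbb E_{u\sim p}[1/p_t(x_t^u)]\le K$, we get

$$\mathbb E\,\mathbb E_pX_2^2\le\frac{2\rho^2}m\Big(K+\mathbb E\sum_tw_t(x_t)^2\Big).$$

*Long blocks.* Now $\rho o\le12\rho^2w^2$. An unknown action has no noise term, and a known action has $o=0$. So for $s=1$ the exponent in (A.2) can be replaced by $-\rho g+12\rho^2w^2$.

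By Lemma A.1(1), write $\hat\mu_\tau^{(1)}=\mu_\tau+e'+e''$ with $|e'|\le\beta w$ and $|e''|\le\zeta$. Set

$$a=\rho(g+\zeta-e''),\qquad b=\rho e'+(\beta^2+12)\rho^2w^2 .$$

Then $\pi_\tau\propto p_\tau e^{b-a}$ and $\rho g\le a\le\rho g+2\rho\zeta$. Since $|\rho e'|\le\frac14+\beta^2\rho^2w^2$, there is a function $b'$ with

$$|b'-b|\le\tfrac14,\qquad12\rho^2w^2\le b'\le(2\beta^2+12)\rho^2w^2 .$$

The distribution $\pi'\propto p_\tau e^{b'-a}$ is within a factor $2$ of $\pi_\tau$ at every action. The Gibbs identity gives

$$\log\mathbb E_{p_\tau}e^{b'-a}=\mathbb E_{\pi'}[b'-a]-\mathrm{KL}(\pi'\|p_\tau)\le\mathbb E_{\pi_\tau}[2b'-a/2],$$

where we used $a,b'\ge0$. Hence

$$\mathbb E\big[\log\mathbb E_pe^{-X}\mid\mathcal G\big]\le3\rho\zeta+\mathbb E_{\pi_\tau}\big[-\tfrac\rho2g+(4\beta^2+24)\rho^2w^2\big].$$

In both cases $\tau$ is uniform and independent of the play in the block. Average over $\tau$, add (A.3), apply Lemma A.1(3), and multiply by $m/\rho$. ∎

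## B Proof of Theorem 2

We use two forms of hypercontractivity for a polynomial $f$ of degree at most $k$ (O'Donnell, 2014, Theorems 9.21 and 9.22):

$$\|f\|_s\le(s-1)^{k/2}\|f\|_2\quad(s\ge2),\qquad\|f\|_2\le e^k\|f\|_1 .\tag{B.1}$$

They hold for uniform signs and, by the central limit theorem, for Gaussian variables.

### B.1 Main Proof of Theorem 2

For a set $I$ of indices, write $z^I=\prod_{i\in I}z_i$.

**Lemma B.1 (Weak signals and small memory).** *Let $\Psi\in[-1,1]^n$ be random, let $k\ge1$, and put*

$$\kappa=\sum_{I\ne J,\ |I|,|J|\le k}\big|\mathbb E\,\Psi^I\Psi^J\big| .$$

*Given $\Psi$, let $Z_1,\dots,Z_n$ be independent signs with means $\delta\Psi_i$, where $\delta\in[0,1]$. A randomized one-pass algorithm with $M$ bits of memory distinguishes $Z$ from uniform signs with advantage at most*

$$\kappa+2n\sqrt{1+\kappa}\,(\delta\sqrt M)^k .$$

**Lemma B.2 (Cancelling a tail).** *Let $G\sim N(0,1)$, let $q\ge2$ be an integer, and put $R=4\sqrt q$. For every $f$ with $\|f(G)\|_4<\infty$, there is a function $c$ such that:*

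- *$c=f$ outside $[-R,R]$;*
- *$|c|\le3e^{-q}\|f(G)\|_4$ on $[-R,R]$;*
- *$\mathbb E[c(G)p(G)]=0$ for every polynomial $p$ of degree at most $q$.*

**1) The terms that do not involve memory.** This part is the argument of Besbes et al. (2014). Let $\mathcal X_t=\{0,e_1\}$ and

$$\theta_t^\star=\min\{S,1\}\,\big(\pm\Delta_0,\sqrt{1-\Delta_0^2},0,\dots,0\big).$$

Redraw the sign every $n_0=\min\{T,\lceil(T/A)^{2/3}\rceil\}$ rounds, and take $\Delta_0=c_0/\sqrt{n_0}$ for a small constant $c_0$. Then $P_T\le A_T\le A$. By Pinsker's inequality, every learner errs with probability at least $1/4$ in each round. The regret is therefore $\Omega(T\Delta_0)=\Omega(\sqrt T+A^{1/3}T^{2/3})$.

It remains to obtain the last term of $\Phi$, which we do with $A_T=0$. Assume $P>0$.

**2) Parameters.** Fix $\eta\in(0,1/2)$ and $\sigma\in(0,1/2]$. Constants may depend on $\eta,\sigma,\mu,S$, and $T$ is large. Put

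$$m=\big\lceil(T/(P\sqrt M))^{2/3}\big\rceil,\qquad n=\lceil T/m\rceil,\qquad\Delta=\frac{T^{-\eta}}{\sqrt{mM}} .$$

The last term of $\Phi$ is at most $\sqrt2\,T/\sqrt{mM}$. If $mM>T$, step 1 already covers it. So assume $mM\le T$. Since $\eta$ is arbitrary, it suffices to prove regret $\Delta T^{1-o(1)}$.

Let $k=\lceil6/\eta\rceil$, $d_0=\lceil\log^2T\rceil$ and $b=1+2\sqrt{d_0}$. Let $q$ be the least even integer above $12k\log T/\log\log T$, and let $R=4\sqrt q$.

Take the nodes $y_a=1+\sigma a/k$ for $a=0,\dots,k$, with Lagrange basis polynomials $\lambda_0,\dots,\lambda_k$. For $a\ge1$, let $c_a$ be given by Lemma B.2 applied to

$$f_a(G)=\lambda_a(1-\sigma G/R)-\tfrac1{k+1}.$$

Put $c_0=-\sum_{a\ge1}c_a$. Since $\sum_a\lambda_a=1$, we also have $c_0=f_0$ outside $[-R,R]$. Every $c_a$ is orthogonal to the polynomials of degree at most $q$. It satisfies $|c_a|\le1/(k+1)$ on $[-R,R]$, and $|c_a(G)|=O((1+|G|)^k)$ everywhere.

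**3) Two random instances.** Divide time into $n$ blocks of $m$ rounds, truncating the last one. Draw independent $v_1,\dots,v_n\sim N(0,I_{d_0})$. Let $\mathcal E$ be the event that all $\|v_i\|_2\le2\sqrt{d_0}$. Its complement has probability at most $Te^{-d_0/2}\le1/T$, and on the complement we use a trivial instance.

On $\mathcal E$, block $i$ has the action set $\{0,\bar x_i\}$, where $\bar x_i=(1,\sigma v_i/R)/b$. We now specify a direction $w$ and numbers $Y_i$.

- *Reference instance.* Take $w=(1,0)$. The $Y_i$ are independent and uniform on the nodes.
- *Planted instance.* Draw $\omega$ uniformly from $\{\pm d_0^{-1/2}\}^{d_0}$. Take $w=(1,-\omega)$ and $G_i=\omega^\top v_i$. If $|G_i|>R$, put $Y_i=1-\sigma G_i/R$. Otherwise put $Y_i=y_a$ with probability $\frac1{k+1}+c_a(G_i)$, independently across blocks.

Let $s_i=b\,\bar x_i^\top w$. This equals $1$ in the reference instance and $1-\sigma G_i/R$ in the planted one. Reading $0/0$ as $1$, in both instances

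$$\frac1{1+\sigma}\le\frac{Y_i}{s_i}\le\frac{1+\sigma}{1-\sigma},\qquad|Y_i|\le b.\tag{B.2}$$

In block $i$, use the parameter $\xi_iw$ for which $\bar x_i$ has mean reward $\mu(0)+\Delta Y_i$. If $s_i=0$, take $\xi_i=b\Delta/\mu'(0)$. Since $b\Delta\to0$, such a parameter exists, and

$$\xi_i=(1+o(1))\,\frac{b\Delta}{\mu'(0)}\,\frac{Y_i}{s_i}>0 .\tag{B.3}$$

Thus the parameters lie in $\Theta$ and $A_T=0$. Also $P_T=O(b\Delta T/m)=O(bT^{-\eta}P)\le P$.

**4) Each block is simulated by one weakly biased sign.** We may suppose that a reward for $\bar x_i$ is drawn in every round, whether or not $\bar x_i$ is played. The other action's reward has a known law. Let $\mathsf B_y$ be the law of $m$ independent Bernoulli variables with mean $\mu(0)+\Delta y$.

Given $v$ and $\omega$, we claim that the planted law of block $i$ is within $T^{-3}$ in total variation of

$$\sum_a\big(\tfrac1{k+1}+c_a(G_i)\big)\,\mathsf B_{y_a}.\tag{B.4}$$

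If $|G_i|\le R$, the two are equal. Otherwise (B.4) is the Lagrange interpolant of $y\mapsto\mathsf B_y$, evaluated at $Y_i$.

To bound the interpolation error, fix an event $F$. Expand its indicator in the orthonormal Fourier basis of $\mathsf B_y$, and apply Cauchy–Schwarz and Parseval. For $|y|\le b$, this gives

$$\frac{|\partial_y^{k+1}\mathsf B_y(F)|}{(k+1)!}\le(C\Delta)^{k+1}\binom m{k+1}^{1/2}.$$

The error is therefore at most $(2Cb\Delta\sqrt m)^{k+1}\le T^{-3}$, which proves the claim.

Next, condition each $\mathsf B_{y_a}$ on the number of ones being within $\sqrt m\log T$ of $m\mu(0)$. By Hoeffding's inequality, this removes mass at most $e^{-\log^2T}$. On the remaining set, the log-likelihood ratio between any two nodes is $O(\Delta\sqrt m\log T)$. Let $Q$ be the average of the conditioned laws. They can then be written as

$$(1+\epsilon\varphi_a)Q,\qquad|\varphi_a|\le1,\quad\mathbb E_Q\varphi_a=0,\quad\epsilon=C\Delta\sqrt m\log T .$$

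Up to $O(T^{-3})$ in total variation, block $i$ has law $Q$ in the reference instance and law $(1+\epsilon\sum_ac_a(G_i)\varphi_a)Q$ in the planted one.

Both laws arise from the same procedure. Draw $a_i$ uniformly from $\{0,\dots,k\}$, draw a sign $Z_i$, and sample the block from $(1+Z_i\varphi_{a_i})Q$. A uniform sign gives the reference law. A sign with mean $(k+1)\epsilon\,c_{a_i}(G_i)$ gives the planted law.

Choose $B=O(b^k)$ that bounds every $\|c_a(G)\|_4$ and, on $\mathcal E$, every $|c_a(G_i)|$. The mean of the planted sign is then $\delta\Psi_i$, where

$$\Psi_i=c_{a_i}(G_i)/B,\qquad\delta=(k+1)\epsilon B,\qquad\delta\sqrt M\le T^{-\eta/2}.$$

**5) The instances are indistinguishable.** Condition on $v$ and $(a_i)$, so that $\Psi$ is a function of $\omega$. Let $\omega'$ be an independent copy of $\omega$. The Hermite expansion of $c_a$ starts above degree $q$, so

$$\big|\mathbb E_{v_i}\Psi_i(\omega)\Psi_i(\omega')\big|\le(\omega^\top\omega')^q,\qquad\mathbb E_{v_i}\Psi_i(\omega)^2\Psi_i(\omega')^2\le1 .$$

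If $I\ne J$, some index belongs to exactly one of them. The $v_i$ are independent, and hence

$$\mathbb E_v\big(\mathbb E_\omega\Psi^I\Psi^J\big)^2\le\mathbb E(\omega^\top\omega')^q\le(q/d_0)^{q/2}\le T^{-6k}.$$

Here we used Khintchine's inequality and $q\le\log T$. It follows that $\mathbb E\kappa\le(T+1)^{2k}T^{-3k}\le1/T$.

Fix a round $t$. Composed with the procedure of step 4, the learner is a one-pass $M$-bit algorithm that reads the signs and outputs $\mathbf 1\{x_t=0\}$. Let $\mathbb P_1$ and $\mathbb P_0$ denote the planted and reference laws. Since $(\delta\sqrt M)^k\le T^{-3}$, Lemma B.1 gives

$$|\mathbb P_1(\mathcal E,\,x_t=0)-\mathbb P_0(\mathcal E,\,x_t=0)|=O(1/T).\tag{B.5}$$

**6) Regret.** In the reference instance, playing $0$ costs at least $\Delta$. In the planted instance, playing $\bar x_i$ costs at least $\Delta$ whenever $G_i\ge2R/\sigma$. This event has probability $\gamma=e^{-O(q)}=T^{-o(1)}$.

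Let $i(t)$ be the block containing round $t$. By (B.5), the two expected regrets sum to at least

$$\Delta\sum_t\Big[\mathbb P_1\big(\mathcal E,\,G_{i(t)}\ge2R/\sigma,\,x_t\ne0\big)+\mathbb P_0(\mathcal E,\,x_t=0)\Big]\ge\Delta T\big(\gamma-O(1/T)\big).$$

Both random instances are drawn before play. Some fixed instance therefore has regret at least $\Delta T^{1-o(1)}$. ∎

### B.2 Proofs of Lemmas for Theorem 2

#### B.2.1 Proof of Lemma B.1

Let $F(z)$ be the acceptance probability on input $z$. Let $f_{i,w}(z_1,\dots,z_i)$ be the probability of being in state $w$ after $i$ signs. Let $h_{i,w}(z_{i+1},\dots,z_n)$ be the acceptance probability from that state.

Extend these functions multilinearly to $[-1,1]^n$, where they still take values in $[0,1]$. For every $i$ we have $F=\sum_wf_{i,w}h_{i,w}$. The advantage is $|\mathbb EF(\delta\Psi)-F(0)|$.

Following Forbes and Kelley (2018), group the monomials of degree at least $k$ by their $k$-th smallest index. This gives

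$$F=F^{<k}+\sum_{i=1}^n\sum_wH_{i,w}\,h_{i,w},\qquad H_{i,w}(z)=\sum_{|I|=k,\ \max I=i}\hat f_{i,w}(I)\,z^I .$$

The coefficients of $F$ are at most $1$ in absolute value, so $|\mathbb EF^{<k}(\delta\Psi)-F(0)|\le\kappa$. Write $f^{=k}$ for the part of $f$ of degree $k$. Expanding the square gives

$$\mathbb E\,H_{i,w}(\delta\Psi)^2\le\delta^{2k}(1+\kappa)\,\|f_{i,w}^{=k}\|_2^2 .$$

Let $\bar f_{i,w}$ be the mean of $f_{i,w}$ under uniform signs, and put $s=M+1$. We have $\|f^{=k}\|_2^2=\langle f,f^{=k}\rangle$. Hölder's inequality and (B.1) therefore give

$$\|f_{i,w}^{=k}\|_2\le M^{k/2}\|f_{i,w}\|_{s/(s-1)}\le M^{k/2}\,\bar f_{i,w}^{\,1-1/s}.$$

There are at most $2^M$ states and $\sum_w\bar f_{i,w}=1$. Hence $\sum_w\bar f_{i,w}^{\,1-1/s}\le2^{M/s}\le2$. Using $|h_{i,w}|\le1$ and summing over $w$ and $i$ proves the lemma. ∎

#### B.2.2 Proof of Lemma B.2

Let $p$ have degree at most $q$. By Hölder's inequality, (B.1) and $\mathbb P(|G|>R)\le2e^{-8q}$,

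$$\mathbb E\big[|pf|\,\mathbf 1\{|G|>R\}\big]\le\|p\|_2\|f\|_4\,(2e^{-8q})^{1/4}\le2^{1/4}e^{-q}\|f\|_4\|p\|_1 .$$

The case $f=1$ shows that $\|p\|_1\le2\,\mathbb E[|p|\mathbf 1\{|G|\le R\}]$.

Regard these polynomials as a subspace of $L^1([-R,R])$ with the Gaussian weight. On it, the functional $p\mapsto-\mathbb E[pf\mathbf 1\{|G|>R\}]$ has norm at most $3e^{-q}\|f\|_4$. By the Hahn–Banach theorem, it is represented by a function on $[-R,R]$ bounded by this norm. Take that function as $c$ on $[-R,R]$. ∎

## C Proof of Corollary 3

**Upper bound.** In both classes, the policy $x\mapsto\arg\max_xx^\top\theta_1^\star$ is optimal in every round. So some $u\in\mathcal U$ has total regret $O(1)$.

Run EXP4 on $\mathcal U$, restart it every $n$ rounds, and store the rounded history since the last restart. This takes $O(nKd\log(dT))$ bits. The regret between restarts is $O(\sqrt{nK\log|\mathcal U|})$ (Auer et al., 2002). The largest $n$ that fits in $M$ bits gives $\widetilde O(KdT/\sqrt M)$. If no $n\ge1$ fits, the bound is trivial.

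**Lower bound for (a).** Use Appendix B with $m=1$. Append a coordinate that is $0$ in every action and in the planted direction, and $1$ in the reference direction. Both directions then have length $\sqrt2$.

By (B.2) and (B.3), for small $\sigma$ all parameter norms in both instances lie in $[(1-\sigma_0)S',S']$, for a deterministic $S'\le S$. Multiply the actions by $S'/S$ and the parameters by $S/S'$. No mean reward changes.

**Lower bound for (b).** The assumption on the link says that $\mu'$ is not an affine function of $\mu$ on $[-S/2,S/2]$. So there are $z_1<z_2<z_3$ in this interval for which the points $(\mu(z_l),\mu'(z_l))$ are not collinear.

Take the point mass at $z_2$, and the mixture of $z_1$ and $z_3$ under which $\mu$ has the same mean $\bar\mu$. These two laws give different means $a_0<a_1$ to $\mu'$. Put $\bar a=(a_0+a_1)/2$.

Use Appendix B with $m=1$, the actions $(1,0)/\sqrt2$ and $(1,\bar x_t)/\sqrt2$, and the parameter

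$$\theta_t^\star=\sqrt2\,\big(\nu_t,\ b\Delta w/\bar a\big).$$

The two linear predictors are $\nu_t$ and $\nu_t+\Delta s_t/\bar a$. If $\nu_t$ is drawn from one of the two laws, the first action has mean $\bar\mu$. The second has mean $\bar\mu+\Delta s_t(a_l/\bar a+o(1))$, with $l=0$ or $l=1$.

For small $\sigma$, (B.2) shows that some mixture of the two laws makes the second mean exactly $\bar\mu+\Delta Y_t$. Draw each $\nu_t$ independently from its mixture, before play. The rewards are Bernoulli, and the better action does not depend on $\nu_t$. The law of the observations and the expected regret are therefore those of Appendix B, with $\bar\mu$ in place of $\mu(0)$. ∎
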